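# Approximate fixed points of mappings with nearly nonexpansive iterates in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be a self-mapping of a bounded convex set whose $n$th iterate is $(1+\theta_n)$-Lipschitz, where $\theta_n\ge0$. We ask how small the $\theta_n$ must be to force approximate fixed points when nothing is assumed about the geometry of the space. We prove that no positive bound on $\sup_n\theta_n$ is enough. For every $k>1$ there are a weakly compact convex set $C\subset L^1[0,1]$, a number $\delta>0$ and a mapping $T:C\to C$, all of whose iterates are $k$-Lipschitz, such that $\|x-T^nx\|\ge\delta$ for all $x\in C$ and $n\ge1$. In contrast, if $\sum_n\theta_n<1/2$, an explicit Mann-type method produces approximate fixed points in every Banach space, with a rate. Hence $\sum_n\theta_n<\infty$ implies that all sufficiently high powers of $T$ have approximate fixed points.

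**Keywords:** uniformly Lipschitzian mapping; asymptotically nonexpansive mapping; approximate fixed point; minimal displacement; Mann-type method

**Mathematics Subject Classification:** 47H09, 47H10, 47J26, 46B20

## 1. Introduction

Let $C$ be a nonempty bounded convex subset of a real Banach space, and let $T:C\to C$ satisfy

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\quad\forall x,y\in C,\ n\ge1,\tag{1.1}$$

with $\theta_n\ge0$. One calls $T$ *asymptotically nonexpansive* if $\theta_n\to0$ [2], and *uniformly $k$-Lipschitzian* if $1+\theta_n\le k$ for all $n$ [3]. We say that $T$ has *approximate fixed points* if $\inf_{x\in C}\|x-Tx\|=0$, and *approximate periodic points* if some power of $T$ has approximate fixed points.

The standard method for such mappings is due to Schu.

**Algorithm 1.1** ([4]). *Given $w_1\in C$ and $\{\alpha_n\}\subset(0,1)$, put $w_{n+1}=\alpha_nw_n+(1-\alpha_n)T^nw_n$.*

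Its convergence theory [4, 5] uses uniform convexity and the condition $\sum_n\theta_n<\infty$. Ceng, Liou and Yin [1] built a Bregman version of this step into projection methods for variational inequalities in $p$-uniformly convex, uniformly smooth spaces. They assume that a solution exists, and their strong convergence theorem requires $\sum_n\theta_n<\infty$. Both of their theorems are also conditional on a hypothesis of the form

$$T^nw_n-T^{n+1}w_n\to0.\tag{1.2}$$

When $\{\theta_n\}$ is bounded, some sequence satisfies (1.2) if and only if $T$ has approximate fixed points. This raises a question that precedes the choice of any algorithm: which conditions on $\{\theta_n\}$ alone make (1.2) achievable, and does summability matter?

For $\theta_n\equiv0$, the contraction principle gives approximate fixed points in every space. Exact fixed points may fail to exist on weakly compact convex subsets of $L^1$ (Alspach [6]). They exist for closed $C$ in reflexive spaces, by the recent theorem in [7].

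For uniformly $k$-Lipschitzian mappings on closed $C$, Goebel and Kirk [3] obtained fixed points in uniformly convex spaces when $k$ is close to $1$. Casini and Maluta [8] extended this to uniform normal structure, and the preprint [9] identifies the Hilbert space threshold as $\pi/2$. In a general space one has Goebel's estimate $\inf_x\|x-Tx\|\le(1-1/k)\operatorname{diam}C$ [10].

In the other direction, Lipschitz mappings without approximate fixed points exist on every noncompact closed convex set [11, 12]. Averaging with the identity brings their Lipschitz constant close to $1$, but gives no uniform control of the iterates (see [14]). The negative of a Lipschitz retraction of a ball onto its sphere is uniformly Lipschitzian and has no approximate fixed points. However, its constant is at least $3$ [13, Chapter 21], and it has periodic points.

For asymptotically nonexpansive mappings, approximate fixed points are known under geometric hypotheses, such as hyperconvexity [15] or the super fixed point property [16]. The question for general spaces is recorded in [17, Section 2.6].

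We prove two results.

1. **Uniform smallness never suffices** (Theorem 3.5). For every $k>1$, some uniformly $k$-Lipschitzian self-mapping of a weakly compact convex subset of $L^1[0,1]$ has all its orbits $\delta$-separated, for a single $\delta>0$. It therefore has neither approximate fixed points nor approximate periodic points.
2. **A small sum suffices in every Banach space** (Theorem 3.7). If $\sum_n\theta_n<1/2$, then $T$ has approximate fixed points, and an explicit method finds them. If $\sum_n\theta_n<\infty$, then $T$ has approximate periodic points.

To our knowledge both results are new. The range $k>1$ in the first is optimal. We do not decide whether $1/2$ is optimal in the second, or what happens for nonsummable null sequences.

The counterexample perturbs an isometry of Alspach's type [6]. Its random thresholds adapt ideas from locality-sensitive hashing [21] and correlated rounding [22]. Lemma 2.3 is a variant of the familiar examples with positive minimal displacement [10, 11, 13]. The positive result uses Halpern's anchoring [18] and a random walk. Random walks have been used before to estimate Mann iterations, for instance in [19].

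## 2. Preliminaries

Write $a_+=\max\{a,0\}$ and $\operatorname{sgn}0=1$. Two random variables $U,U'$, each uniform on $[-1,1]$, are called *$q$-coupled* if their joint law is $q$ times the law of $(U,U)$ plus $1-q$ times the law of an independent pair.

**Lemma 2.1.** *Let $t>0$. There are a standard probability space $\Xi$ and random variables $U(g,a)$ on it, indexed by $g\in L^1[0,1]$ and $a\in[0,1]$, such that $U(g,a)$ and $U(g',a')$ are $q$-coupled with*

$$q=1-\max\{a,a'\}+\min\{a,a'\}e^{-t\|g-g'\|_1}.$$

*Proof.* Identify $[-1,1)$ with the group $\mathbf R/2\mathbf Z$. Take a Poisson process of intensity $t$ on $[0,1]\times\mathbf R$, whose points carry independent uniform marks in this group. Take further independent variables $W,W'$, uniform in the group, and $V$, uniform on $[0,1]$.

Let $H_g$ be the region between the graph of $g$ and the horizontal axis. It has finite area, and $H_g\triangle H_{g'}$ has area $\|g-g'\|_1$. If $V\le a$, let $U(g,a)$ be $W$ plus the sum of the marks in $H_g$. Otherwise let $U(g,a)=W'$.

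Condition on $V$ and on the positions of the points. The two variables coincide if $V>\max\{a,a'\}$, or if $V\le\min\{a,a'\}$ and $H_g\triangle H_{g'}$ contains no point. These events have total probability $q$. If $V$ lies between $a$ and $a'$, the variables are independent. In the remaining case their difference is a nonempty signed sum of marks, hence uniform. Since $U(g,a)$ is uniform given all the marks, the variables are again independent. □

**Lemma 2.2.** *Let $a,a'\in[-1,1]$, let $U,U'$ be $q$-coupled, and put $X=\operatorname{sgn}(a-U)$. Then:*

*(i) $\mathbb EX=a$ and $\mathbb E|X-a|=\mathbb E(X-a)^2=1-a^2$;*

*(ii) $\mathbb E|X-\operatorname{sgn}(a'-U)|=|a-a'|$ and $\mathbb E|X-\operatorname{sgn}(a-U')|=(1-q)(1-a^2)$;*

*(iii) $\mathbb E[(X-a)(\operatorname{sgn}(a'-U')-a')]\le q(1-a^2)$;*

*(iv) every $[-1,1]$-valued variable $Y$ with mean $a$ satisfies $\mathbb E|Y-a|\le1-a^2$.*

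*Proof.* Parts (i) and (ii) follow by direct computation from $\mathbb P(X=1)=(1+a)/2$. The expectation in (iii) equals $q\,\mathbb E[(X-a)\operatorname{sgn}(a'-U)]$, which is at most $q\,\mathbb E|X-a|$. Part (iv) follows from $|Y-a|\le1-aY$. □

Denote the norm and inner product of $\ell_2$ by $|\cdot|$ and $(\cdot,\cdot)$. Let $B=\{\kappa\in\ell_2:|\kappa|\le1,\ \kappa_i\ge0\ \forall i\ge1\}$.

**Lemma 2.3.** *For $\Lambda\ge1$ there is a $128\Lambda^2$-Lipschitz mapping $G:B\to B$ such that $|G\kappa|=1$ and $(G\kappa,\kappa)\le1/(4\Lambda)$ for all $\kappa\in B$.*

*Proof.* Put $\eta=1/(8\Lambda)$, $\psi(u)=\min\{1,(2-u/\eta)_+\}$ and $\tau_i=(\sum_{j\ge i}\kappa_j^2)^{1/2}$. With the convention $\kappa_0=1$, define

$$(M\kappa)_i=\kappa_{i-1}\psi(\tau_i),\quad i\ge1.$$

If $i_0\ge1$ is the first index with $\tau_{i_0}\le\eta$, then $|M\kappa|^2\ge\sum_{j\ge i_0-1}\kappa_j^2\ge\eta^2$. So we may set $G\kappa=M\kappa/|M\kappa|$. This vector is supported on the tail $\{i:\tau_i<2\eta\}$, whence $(G\kappa,\kappa)\le2\eta$.

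Each $\tau_i$ is $1$-Lipschitz in $\kappa$, so $M$ has Lipschitz constant at most $1+\sqrt2/\eta\le2/\eta$. Normalization is $(1/\eta)$-Lipschitz on vectors of norm at least $\eta$. Thus $G$ is $(2/\eta^2)$-Lipschitz. □

The next lemma is the classical invariant measure of the reflected random walk (see [20, Section VI.11] for the continuous case).

**Lemma 2.4.** *Let $X$ be a bounded random variable with positive integer values. Put $\pi_0=1$ and $\pi_m=\mathbb P(X\ge m)+\mathbb P(X>m)$ for $m\ge1$. Then, for every real function $\phi$ on the nonnegative integers,*

$$\sum_{m\ge0}\pi_m\,\mathbb E\phi(|X-m|)=\sum_{m\ge0}\pi_m\phi(m).$$

*Proof.* Let $Y$ be an independent copy of $X$. The coefficient of $\phi(0)$ on the left is $\mathbb P(Y\ge X)+\mathbb P(Y>X)=1$. For $l\ge1$, the coefficient of $\phi(l)$ is the sum of

$$\mathbb E\pi_{X+l}=\mathbb P(Y\le X-l)+\mathbb P(Y<X-l),$$

where we exchanged $X$ and $Y$, and

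$$\mathbb E[\pi_{X-l};X\ge l]=\mathbb P(X=l)+\mathbb P(X>l,\,Y\ge X-l)+\mathbb P(X>l,\,Y>X-l).$$

This sum is $\mathbb P(X=l)+2\mathbb P(X>l)=\pi_l$. □

## 3. Main results

We begin with the counterexample. Fix constants in the following order.

(C1) $0<\varepsilon\le\frac1{12}$, $\ \Lambda=2^{16}\varepsilon^{-2}$, $\ L=128\Lambda^2$, $\ \gamma=\varepsilon/\Lambda$, $\ \alpha=\gamma/L$.

(C2) $h=\lceil2\Lambda L^2\rceil$, $\ \rho=1/(16h)$, $\ t=\rho^{-1}\log(40/\varepsilon)$.

(C3) $s_1=\varepsilon/t$, $\ s_0=s_1e^{-1/\varepsilon}$, $\ J=\lceil8/(\varepsilon^2s_0)\rceil$, $\ b=2J/h=32\rho J$.

These choices give

$$\alpha\Lambda^2\le\tfrac12,\quad\rho\le\tfrac\alpha4,\quad17L^2\le\tfrac1{\rho\Lambda},\quad s_0+4\rho<\tfrac14,\quad J\ge\max\{h,40/\varepsilon\}.\tag{3.1}$$

Let $\chi(s)=\min\{1,\varepsilon(\log(s_1/s))_+\}$, with $\chi(0)=1$. Thus $\chi=1$ on $[0,s_0]$ and $\chi=0$ on $[s_1,\infty)$.

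Take $\Xi$ from Lemma 2.1 and $G$ from Lemma 2.3. Give $\Omega=\Xi^{\mathbf Z}$ the product measure, and let $\mathcal F_j$ be generated by the coordinates $\xi_i$ with $i\ge j$. The shift $(Sf)((\xi_i)_i)=f((\xi_{i+1})_i)$ is an invertible isometry of $L^1(\Omega)$ and $L^2(\Omega)$. It takes $\mathcal F_j$-measurable functions to $\mathcal F_{j+1}$-measurable ones. The inner product of $L^2(\Omega)$ is written $\langle\cdot,\cdot\rangle$.

We work in

$$E=L^1(\Omega)\oplus\ell_2,\qquad\|(f,\kappa)\|=\|f\|_1+\gamma|\kappa|.$$

Both summands embed linearly and isometrically in $L^1[0,1]$, the second by means of Gaussian variables. Hence there is a linear isometry $\iota:E\to L^1[0,1]$. The set

$$K=\{(f,\kappa):f\text{ is }\mathcal F_1\text{-measurable},\ |f|\le1,\ \kappa\in B\}$$

is convex and weakly compact.

**Construction 3.1.** *For $z=(f,\kappa)\in K$, define $Tz$ as follows.*

Step 1. Put $s(z)=1-\|f\|_2^2$ and $\sigma(z)=\min\{s(z),\alpha\}$. Let $U_z$ be the variable $U(\iota z,\chi(s(z)))$ of Lemma 2.1, evaluated at the coordinate $\xi_0$.

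Step 2. Put

$$Rz=\operatorname{sgn}\big((1-\varepsilon s(z))f-U_z\big),\qquad\Gamma z=(1-\sigma(z))\kappa+\sigma(z)\Lambda G\kappa.$$

Step 3. Put $Tz=(SRz,\Gamma z)$.

So $T$ damps $f$ slightly, rounds it to $\pm1$, and shifts it. The damping works against shift invariance. The rounding errors could restore invariance if nearly equal errors were added at many successive coordinates. To prevent this, distant points use almost independent thresholds when $s$ is small, and the component $\kappa$ keeps moving whenever rounding takes place.

Define the rounding error $d_z=Rz-(1-\varepsilon s(z))f$. Since $U_z$ is independent of $\mathcal F_1$, Lemma 2.2(i) gives

$$\mathbb E[d_z\mid\mathcal F_1]=0,\qquad\|d_z\|_1=\|d_z\|_2^2=1-(1-\varepsilon s(z))^2(1-s(z))\le2s(z).\tag{3.2}$$

As $d_z$ is $\mathcal F_0$-measurable, it follows that

$$\langle S^id_z,S^jd_{z'}\rangle=0,\quad\forall z,z'\in K,\ i\ne j.\tag{3.3}$$

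Lemmas 2.1 and 2.2(iii) also give

$$\langle d_y,d_z\rangle\le2s(y)e^{-t\|y-z\|}\quad\text{whenever }s(y)\le s_0.\tag{3.4}$$

**Lemma 3.2.** *$T$ maps $K$ into $K$ and is uniformly $(1+12\varepsilon)$-Lipschitzian. Moreover, $T^nz=(S^nRz,\Gamma z)$ for all $n\ge1$.*

*Proof.* Write $s=s(z)$ and $\sigma=\sigma(z)$. The vector $\Gamma z$ has nonnegative coordinates. By Lemma 2.3 and (3.1),

$$|\Gamma z|^2\le(1-\sigma)|\kappa|^2+\tfrac\sigma2+\sigma^2\Lambda^2\le(1-\sigma)|\kappa|^2+\sigma,\qquad|\Gamma z-\kappa|\le2\Lambda\sigma.\tag{3.5}$$

Hence $Tz\in K$. We always have $s(Tz)=0$, and $T(f,\kappa)=(Sf,\kappa)$ at points where $s=0$. This proves the formula for $T^n$, so it remains to estimate the Lipschitz constant of $T$.

Let $z'=(f',\kappa')\in K$ and $s'=s(z')$. By symmetry assume $s\le s'$, and note that $s'-s\le2\|f-f'\|_1$. The variables $U_z,U_{z'}$ are $q$-coupled, where

$$s(1-q)\le s|\chi(s)-\chi(s')|+s\chi(s)\,t\|z-z'\|\le\varepsilon(s'-s)+\varepsilon\|z-z'\|.$$

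Here we used $s\log(s'/s)\le s'-s$ and $s\chi(s)\le s_1$; the case $s=0$ is trivial.

To pass from $Rz$ to $Rz'$, first replace $U_z$ by $U_{z'}$ and then replace the function being rounded. Lemma 2.2(ii) and (3.2) give

$$\begin{aligned}\|Rz-Rz'\|_1&\le2s(1-q)+\|(1-\varepsilon s)f-(1-\varepsilon s')f'\|_1\\&\le(1+6\varepsilon)\|f-f'\|_1+2\varepsilon\|z-z'\|.\end{aligned}$$

Since $\alpha\Lambda L=\varepsilon$ and $\gamma\Lambda=\varepsilon$, we also have

$$\gamma|\Gamma z-\Gamma z'|\le(1+\varepsilon)\gamma|\kappa-\kappa'|+2\gamma\Lambda(s'-s)\le(1+\varepsilon)\gamma|\kappa-\kappa'|+4\varepsilon\|f-f'\|_1.$$

Adding the two estimates completes the proof. □

For a set $I\subset\mathbf Z$ with exactly $J$ elements, put $A_I=\frac1J\sum_{j\in I}S^j$. Call a function $f$ *dispersed* if $|f|\le1$ and $\|A_If\|_2\le\frac12$ for every such $I$. The dispersed functions form a convex set that is closed in $L^1(\Omega)$ and invariant under $S$ and $S^{-1}$.

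**Lemma 3.3.** *Let $f$ be dispersed, and let $y=(f_y,\kappa_y)\in K$ satisfy $s(y)\le s_0$. Then $\|S^{-j}f-f_y\|_1<2\rho$ for at most $b$ integers $j$.*

*Proof.* Let $P$ be a nonempty finite set of such integers. Then $\|f\|_2^2\ge1-s_0-4\rho>\frac34$. Put $Q=P-\min P$. For $j\in Q$ we have $\|S^jf-f\|_1\le4\rho$. So every $j$ in the $h$-fold sumset $Q+\dots+Q$ satisfies $\|S^jf-f\|_1\le\frac14$, and hence $\langle S^jf,f\rangle>\frac12$.

Because $f$ is dispersed, fewer than $J$ integers have this last property. On the other hand, the elementary inequality $\#(Q'+Q)\ge\#Q'+\#Q-1$ for nonempty finite subsets of $\mathbf Z$ shows that the sumset has at least $h(\#P-1)+1$ elements. Thus $\#P\le J/h+1\le b$. □

Define increasing sequences of subsets of $K$ by

$$X_0=\{0\},\qquad C_l=\operatorname{conv}X_l,\qquad X_{l+1}=\{0\}\cup T(C_l).$$

An *expansion* of a point $(f,\kappa)\in K$ is a finite representation

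$$f=\sum_vp_vS^{j_v}d_{z_v},\qquad z_v\in K,\quad j_v\ge1,\quad p_v\ge0,\quad\sum_{v:\,j_v=j}p_v\le1\ \ \forall j.\tag{3.6}$$

Its *weight near $y$* is the sum of those $p_v$ for which $\|z_v-y\|\le\rho$. The point $0$ has the empty expansion. A convex combination of expansions is an expansion of the corresponding convex combination of points. Finally, an expansion of $z=(f,\kappa)$ yields one of $Tz$ through the identity

$$SRz=Sd_z+(1-\varepsilon s(z))Sf.\tag{3.7}$$

**Lemma 3.4.** *Suppose that every point of $C_l$ has a dispersed first component. Let $y=(f_y,\kappa_y)\in C_l$ satisfy $s(y)\le s_0$. Then $y$ has an expansion whose weight near $y$ is at most $\varepsilon J/40$.*

*Proof.* We construct a potential that bounds this weight. For dispersed $f$, put

$$\varphi(f)=\min\{1,(2-\|f-f_y\|_1/\rho)_+\},\qquad c(f)=\sum_{j\ge1}\varphi(S^{-j}f).$$

By Lemma 3.3, dispersed functions $f,f'$ satisfy

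$$c(Sf)=c(f)+\varphi(f)\le b,\qquad|c(f)-c(f')|\le\frac{2b}\rho\|f-f'\|_1.\tag{3.8}$$

For $\kappa\in B$, put

$$g(\kappa)=(1-2L|\kappa-\kappa_y|)_+^2,\qquad F(\kappa)=(G\kappa_y,\kappa).$$

Both functions take values in $[0,1]$, and $g$ is $4L$-Lipschitz. Moreover, $g(\kappa)-4L^2|\kappa|^2$ is concave. Indeed, $u\mapsto(1-u)_+^2-u^2$ is concave and nonincreasing on $[0,\infty)$, and $|\kappa-\kappa_y|^2-|\kappa|^2$ is affine.

On $C_l$ define

$$\Psi(f,\kappa)=\min\{c(f),4b\,g(\kappa)\},\qquad\Phi(f,\kappa)=\Psi(f,\kappa)+16L^2b(1-|\kappa|^2)+\frac{20b}{\rho\Lambda}F(\kappa).$$

Set $\lambda=17L^2b+20b/(\rho\Lambda)$. By (3.1),

$$0\le\Phi\le\lambda\le\frac{21b}{\rho\Lambda}=\frac{672J}\Lambda.\tag{3.9}$$

Let $e(z)=1$ if $\|z-y\|\le\rho$, and $e(z)=0$ otherwise.

**Claim 1.** If $i<l$ and $z=(f,\kappa)=\sum_a\beta_ax_a$ is a convex combination of points $x_a=(f_a,\kappa_a)\in X_i$, then

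$$\sum_a\beta_a\Phi(x_a)+e(z)\le\Phi(Tz)+\lambda s(z).\tag{3.10}$$

All the points $x_a$, $z$ and $Tz$ lie in $C_l$, so (3.8) applies to them. Write $s=s(z)$, $\sigma=\sigma(z)$ and $V=\sum_a\beta_a|\kappa_a|^2-|\kappa|^2\ge0$. Let $\omega=\sigma/\rho$ if $g(\kappa)>0$, and $\omega=0$ otherwise. Since $\rho\le\alpha$, we have $\min\{s/\rho,g(\kappa)\}\le\omega$. We will use the inequalities

$$\min\{u+r,w\}\le\min\{u,w\}+\min\{r,w\},\qquad\min\{(u-r)_+,w\}\ge\min\{u,w\}-\min\{r,w\},$$

valid for $u,r,w\ge0$.

First consider the convex combination. Lemma 2.2(iv) gives $\sum_a\beta_a\|f_a-f\|_1\le s$. By (3.8) and the concavity noted above,

$$\sum_a\beta_ac(f_a)\le c(f)+2bs/\rho,\qquad\sum_a\beta_ag(\kappa_a)\le g(\kappa)+4L^2V.$$

Therefore

$$\sum_a\beta_a\Psi(x_a)\le\Psi(z)+4b\omega+16L^2bV.\tag{3.11}$$

Next consider the shift. If $e(z)=1$, then $\varphi(f)=1$ and $|\kappa-\kappa_y|\le\rho/\gamma\le1/(4L)$, so $4b\,g(\kappa)\ge b\ge c(Sf)$. Hence, whatever the value of $e(z)$,

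$$\Psi(z)+e(z)\le\min\{c(Sf),4b\,g(\kappa)\}.\tag{3.12}$$

Now consider the rounding. By (3.2), $\|Rz-f\|_1\le3s$, so $c(SRz)\ge(c(Sf)-6bs/\rho)_+$. By (3.5) and $32\Lambda\le L$, we have $4b\,g(\Gamma z)\ge4b\,g(\kappa)-L^2b\sigma$. Thus

$$\min\{c(Sf),4b\,g(\kappa)\}\le\Psi(Tz)+6b\omega+L^2b\sigma.\tag{3.13}$$

Combining (3.11)–(3.13), we obtain

$$\sum_a\beta_a\Psi(x_a)+e(z)\le\Psi(Tz)+10b\omega+16L^2bV+L^2b\sigma.\tag{3.14}$$

It remains to bound $V$ and $\omega$. By (3.5),

$$V\le\sum_a\beta_a|\kappa_a|^2-|\Gamma z|^2+\sigma.$$

We always have $(G\kappa_y,G\kappa)\ge0$. If $g(\kappa)>0$, then $|G\kappa-G\kappa_y|\le\frac12$, and so $(G\kappa_y,G\kappa)\ge\frac12$. Consequently,

$$F(\Gamma z)-\sum_a\beta_aF(\kappa_a)=\sigma\Lambda(G\kappa_y,G\kappa)-\sigma F(\kappa)\ge\frac{\rho\Lambda}2\omega-\sigma.$$

Substituting these two bounds in (3.14) and using $\sigma\le s$ gives (3.10).

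**Claim 2.** For $i\le l$, every $x\in X_i$ has an expansion whose weight near $y$ is at most $\Phi(x)+\lambda/\varepsilon$.

This is clear for $x=0$. Suppose that it holds for some $i<l$, and let $z=\sum_a\beta_ax_a$ be as in Claim 1. Apply (3.7) to the convex combination of the expansions of the $x_a$. The resulting expansion of $Tz$ has weight near $y$ at most

$$e(z)+(1-\varepsilon s)\Big(\sum_a\beta_a\Phi(x_a)+\frac\lambda\varepsilon\Big)\le e(z)+\sum_a\beta_a\Phi(x_a)-\lambda s+\frac\lambda\varepsilon\le\Phi(Tz)+\frac\lambda\varepsilon.$$

This proves Claim 2 by induction.

Finally, $y\in\operatorname{conv}X_l$. By (3.9), it has an expansion whose weight near $y$ is at most $2\lambda/\varepsilon\le1344\cdot2^{-16}\varepsilon J\le\varepsilon J/40$. □

**Theorem 3.5.** *For every $k>1$ there are a nonempty weakly compact convex set $C\subset L^1[0,1]$, a uniformly $k$-Lipschitzian mapping $T:C\to C$ and a number $\delta>0$ such that*

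$$\|T^ix-T^jx\|\ge\delta,\quad\forall x\in C,\ 0\le i<j.$$

*Proof.* Choose $\varepsilon$ in (C1) with $1+12\varepsilon\le k$, and let $C$ be the closure of $\bigcup_lC_l$. It is a closed convex subset of $K$, hence weakly compact. By Lemma 3.2, it is $T$-invariant and $T$ is uniformly $k$-Lipschitzian on it. We identify $C$ with $\iota(C)$.

**Claim 1.** Every point of $C$ has a dispersed first component.

It suffices to prove this for each $C_l$, and it is clear for $C_0$. Assume it for $C_l$. By convexity and shift invariance, we need only show that $Ry$ is dispersed for each $y=(f,\kappa)\in C_l$. Put $s=s(y)$ and $A=A_I$, where $\#I=J$. By (3.2) and (3.3),

$$ARy=(1-\varepsilon s)Af+Ad_y,\qquad\|Ad_y\|_2^2\le2s/J.$$

*Case 1: $s>s_0$.* Then $J\ge8/(\varepsilon^2s)$, so

$$\|ARy\|_2\le\tfrac12(1-\varepsilon s)+\sqrt{2s/J}\le\tfrac12.$$

*Case 2: $s\le s_0$.* Take the expansion (3.6) of $y$ given by Lemma 3.4. Put $w_j=J^{-2}\#\{(a,a')\in I^2:a-a'=j\}$, so that $0\le w_j\le1/J$ and $\sum_jw_j=1$. By (3.6), $\sum_vw_{j_v}p_v\le1$. We apply (3.3) and (3.4), separating the terms with $\|z_v-y\|>\rho$ from the others:

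$$\langle Ad_y,Af\rangle=\sum_vw_{j_v}p_v\langle d_y,d_{z_v}\rangle\le2s\Big(e^{-t\rho}+\frac1J\cdot\frac{\varepsilon J}{40}\Big)=\frac{\varepsilon s}{10}.$$

Since $J\ge40/\varepsilon$, it follows that

$$\|ARy\|_2^2\le\frac{1-\varepsilon s}4+\frac{\varepsilon s}{20}+\frac{\varepsilon s}5=\frac14.$$

This proves Claim 1.

**Claim 2.** The conclusion holds with $\delta=1/(2J)$.

Let $x\in C$ and $n\ge1$. The function $u=Rx$ is dispersed by Claim 1, and $|u|=1$. For $I=\{0,n,\dots,(J-1)n\}$ we get

$$\frac12\le\|u\|_1-\|A_Iu\|_1\le\|u-A_Iu\|_1\le\frac J2\|u-S^nu\|_1.$$

By Lemma 3.2, $\|T^ix-T^{i+n}x\|=\|u-S^nu\|_1\ge1/J$ for all $i\ge1$. Since $T$ is $2$-Lipschitz, we also have $\|x-T^nx\|\ge1/(2J)$. □

We turn to the positive result. From now on $C$ is any nonempty bounded convex subset of a Banach space, $D=\operatorname{diam}C$, and $T:C\to C$ satisfies (1.1). Put

$$\Theta=\sum_{n\ge1}\theta_n,\qquad r_N=\sum_{n\ge1}\theta_n\min\{1,n/N\}.$$

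If $\Theta<\infty$, then $r_N\to0$ by dominated convergence.

**Algorithm 3.6.** *Assume $\Theta<\frac12$. Choose $u\in C$ and an integer $N\ge2$.*

Step 1. Put $\bar\theta=\frac1N\sum_{n=N+1}^{2N}\theta_n$, $\ \beta=\bar\theta+N^{-2}\in(0,1)$ and $x_0=u$.

Step 2. For $j=0,\dots,N^3-1$, compute

$$x_{j+1}=\beta u+\frac{1-\beta}N\sum_{n=N+1}^{2N}T^nx_j.$$

Step 3. Return $w_N=x_{N^3}$.

**Theorem 3.7.** *If $\Theta<\frac12$, then the output of Algorithm 3.6 satisfies*

$$\|w_N-Tw_N\|\le\frac{16D}{1-2\Theta}\Big(r_N+\frac1N\Big).$$

*In particular, $T$ has approximate fixed points, and $\{w_N\}$ satisfies (1.2).*

*Proof.* Write $x=w_N$, and let $X$ be uniform on $\{N+1,\dots,2N\}$. The mapping in Step 2 has Lipschitz constant at most $(1-\beta)(1+\bar\theta)\le1-N^{-2}$. It therefore moves $x$ by at most $e^{-N}D\le N^{-2}D$, and so

$$\|x-\mathbb E\,T^Xx\|\le(\bar\theta+2N^{-2})D.$$

Put $\phi(m)=\|x-T^mx\|$, $\ P\phi(m)=\mathbb E\phi(|X-m|)$ and $\bar\phi=P\phi(0)$. For $n,m\ge1$, condition (1.1) with exponent $\min\{n,m\}$ gives

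$$\|T^nx-T^mx\|\le(1+\theta_m)\phi(|n-m|)+\theta_nD.$$

Averaging over $n=X$, we obtain

$$\phi(m)\le(1+\theta_m)P\phi(m)+2(\bar\theta+N^{-2})D,\quad\forall m\ge1.\tag{3.15}$$

For $m\le N$, all but $m$ of the $N$ terms averaged in $P\phi(m)$ also occur in $\bar\phi$. Since $0\le\phi\le D$, it follows that

$$P\phi(m)\le\bar\phi+D\min\{1,m/N\},\quad\forall m\ge1.\tag{3.16}$$

Now apply Lemma 2.4. Here $\pi_m\le2$, $\ \pi_m=0$ for $m>2N$, and $\phi(0)=0$. By (3.15) and (3.16),

$$\bar\phi=\sum_{m\ge1}\pi_m\big(\phi(m)-P\phi(m)\big)\le2\Theta\bar\phi+2r_ND+8N(\bar\theta+N^{-2})D.$$

As $N\bar\theta\le r_N$, this yields $(1-2\Theta)\bar\phi\le(10r_N+8/N)D$. Finally, take $m=1$ in (3.15) and (3.16), and use $\theta_1\le\frac12$, $\ \bar\theta\le1/(2N)$ and $N\ge2$. We get

$$\phi(1)\le\frac32\bar\phi+\frac{7D}{2N}\le\frac{D}{1-2\Theta}\Big(15r_N+\frac{16}N\Big).$$

Condition (1.2) follows from $\|T^Nw_N-T^{N+1}w_N\|\le\frac32\|w_N-Tw_N\|$. □

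**Corollary 3.8.** *If $\sum_n\theta_n<\infty$, then $\inf_{x\in C}\|x-T^mx\|=0$ for every $m$ with $\sum_{n\ge1}\theta_{mn}<\frac12$, and hence for all sufficiently large $m$.*

*Proof.* Apply Theorem 3.7 to $T^m$, and note that $\sum_{n\ge1}\theta_{mn}\le\sum_{n\ge m}\theta_n$. □

A self-mapping of a bounded convex set that is nonexpansive for some equivalent *norm* always has approximate fixed points. Theorem 3.5 shows that this fails for equivalent *metrics*, however close they are to the norm.

**Corollary 3.9.** *There is a single nonempty weakly compact convex set $C\subset L^1[0,1]$ with the following property. For every $k>1$ there are a metric $d$ on $C$ with $\|x-y\|\le d(x,y)\le k\|x-y\|$ and a $d$-nonexpansive self-mapping of $C$ without approximate periodic points.*

*Proof.* Let $C^{(i)}$ and $T_i$ be constructed in Theorem 3.5 for the constant $1+1/i$. All the sets $C^{(i)}$ lie in the ball of radius $2$. So $C=\prod_{i\ge1}2^{-i}C^{(i)}$ is a weakly compact convex subset of the $\ell_1$-sum of countably many copies of $L^1[0,1]$, which is isometric to $L^1[0,1]$.

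Given $k$, choose $i$ with $1+1/i\le k$. Let $T$ act as the rescaled $T_i$ on the $i$th factor and as the identity on the others. Then take $d(x,y)=\sup_{n\ge0}\|T^nx-T^ny\|$. □

## 4. Examples

The first example shows that Theorem 3.7 and Corollary 3.8 cannot be strengthened to give exact fixed or periodic points.

**Example 4.1.** Put $a_1=1$ and $a_{n+1}=1+4^{-n}$ for $n\ge1$. On $C=\{x\in c_0:0\le x_i\le a_i\ \forall i\}$, consider the weighted shift

$$Tx=\Big(a_1,\frac{a_2}{a_1}x_1,\frac{a_3}{a_2}x_2,\dots\Big).$$

The Lipschitz constant of $T^n$ is $\sup_ia_{i+n}/a_i=1+4^{-n}$, so no iterate is nonexpansive. Here $\Theta=\frac13$, $\ D=\frac54$ and $r_N\le4/(9N)$, and Theorem 3.7 gives $\|w_N-Tw_N\|\le87/N$. The first $n$ coordinates of $T^nx$ are $a_1,\dots,a_n$. Since $(a_i)\notin c_0$, there is no periodic point.

The second example shows why the thresholds in Construction 3.1 depend on the point.

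**Example 4.2.** Keep the damping, but use one fixed uniform variable $U=U(\xi_0)$:

$$T_0f=S\operatorname{sgn}\big((1-\varepsilon(1-\|f\|_2^2))f-U\big).$$

This mapping is uniformly $(1+2\varepsilon)$-Lipschitzian on the $\mathcal F_1$-measurable functions with $|f|\le1$. For $0<\beta<1$, the damping factor is constant on the closed set $\{f:|f|=1-\beta\}$. By Lemma 2.2(ii), $(1-\beta)T_0$ is a strict contraction of this set into itself. Hence the iteration $f_{j+1}=(1-\beta)T_0f_j$, started at $0$, converges to a point with $\|f-T_0f\|_1=\beta$. Damping alone therefore does not remove approximate fixed points.

For the mapping of Theorem 3.5, by contrast, every sequence $\{w_n\}\subset C$ satisfies

$$\|w_n-T^nw_n\|\ge\delta\quad\text{and}\quad\|T^nw_n-T^{n+1}w_n\|\ge\delta,\quad\forall n\ge1.$$

This applies to Algorithm 1.1 and to any other method whose iterates stay in $C$.

## 5. Conclusions

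Without geometric assumptions, no bound $k>1$ on the Lipschitz constants of the iterates guarantees approximate fixed or periodic points, even on weakly compact convex subsets of $L^1$. The summability condition used in convergence theorems behaves differently. On bounded convex subsets of any Banach space it guarantees approximate periodic points, and approximate fixed points when the sum is below $1/2$.

Three questions are not settled here:

- Is the constant $1/2$ optimal?
- Does $\theta_n\to0$ alone guarantee approximate periodic points?
- How large can $\delta$ be in Theorem 3.5? Our construction has diameter at most $3$ and gives $\delta\ge\exp(-O(1/(k-1)))$ as $k\downarrow1$, while Goebel's estimate gives $\delta=O(k-1)$.
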